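# CONVEX MAXIMUM LIKELIHOOD UNDER A SPECTRAL GAP: ONE SAVED MCMC STATE MAKES THE COST POLYLOGARITHMIC IN THE CONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many Markov transitions are needed to fit a Gibbs model whose samplers are only known to have an absolute spectral gap $\gamma$. Suppose the $l$ parameters range over a convex body of diameter $D$, the log-weights are convex in the parameter (as in log-linear models), and the stochastic gradient has first moment at most $B$. Starting from one equilibrium state at a parameter with suboptimality $\Delta$, our algorithm finds a global $\varepsilon$-minimizer of the penalized negative log-likelihood in $\tilde{\mathcal O}(\gamma^{-1}(\sqrt{l\Delta}+l^2+l/\varepsilon))$ transitions. Here $B$ and $D$ enter only through logarithms. No mixing time, further warm start, continuity of the kernels or smoothness is assumed.

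Black-box lower bounds show that this is optimal up to logarithms for each fixed $l\ge2$, and for all $l$ when $\varepsilon\le\min\{1/l,\sqrt{l/\Delta}\}$. The algorithm saves one state and sometimes returns to it. We prove that a chain which never returns or restarts needs $\Omega((BD)^{1/3}/\gamma)$ transitions in the worst case, even when $l$, $\Delta$ and $\varepsilon$ are constants. The method also finds approximate stationary points for weakly convex log-weights, again at a cost polylogarithmic in $B$.

## 1 INTRODUCTION

This paper concerns the problem

$$\Phi^{\rm opt}:=\min_{\theta\in\Theta}\Phi(\theta),\qquad \Phi(\theta)=\log\int_{\mathcal X}e^{\psi(\theta,z)}\lambda(\mathrm dz),\tag{1}$$

where $\Theta\subset\mathbb R^l$ is compact and convex, with nonempty interior and diameter at most $D$. The functions $\psi$ and $\Phi$ are finite, and the Gibbs measure is $\mu_\theta=e^{\psi(\theta,\cdot)-\Phi(\theta)}\lambda$. For an energy-based model (EBM) with energy $E_\theta$, data $x_1,\dots,x_N$ and a possibly nonsmooth penalty $h$, take

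$$\psi(\theta,z)=-E_\theta(z)+\frac1N\sum_{i=1}^NE_\theta(x_i)+h(\theta).$$

Then $\Phi$ is the penalized negative log-likelihood. We can evaluate $\psi$ and a subgradient $G$, but we reach $\mu_\theta$ only through a Markov kernel $P_\theta$. All maps are measurable, and our assumptions are as follows.

- **(A1)** For each $\theta\in\Theta$, $P_\theta$ preserves $\mu_\theta$ and has absolute spectral gap at least $\gamma>0$.
- **(A2)** For each $z$, $\psi(\cdot,z)$ is convex on $\Theta$, with subgradient $G(\cdot,z)$.
- **(A3)** $\int\|G(\theta,z)\|\,\mu_\theta(\mathrm dz)\le B$ for each $\theta\in\Theta$. Without loss of generality $BD\ge1$.

The constants $\gamma,B,D$ are known, and we call $BD$ the conditioning. We receive a parameter $\theta_0$ and a single state with law $\nu$. Put

$$\Delta=\Phi(\theta_0)-\Phi^{\rm opt},\qquad \chi=\|\mathrm d\nu/\mathrm d\mu_{\theta_0}-1\|_{L^2(\mu_{\theta_0})}<\infty.$$

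For example, take a log-linear model on $d$ binary spins with $\theta_0=0$, $h\ge0=h(0)$ and $\nu$ uniform. Then $\chi=0$ and $\Delta\le d\log2$.

Likelihood maximization by MCMC goes back at least to Geyer & Thompson (1992). A common scheme continues one chain while the parameter changes (Younes, 1999; Tieleman, 2008). Atchadé et al. (2017) analyze its proximal version under uniform drift and ergodicity conditions. Domke (2015) gives a fully polynomial guarantee under a uniform mixing time, and notes that his proof does not cover persistent chains. The sharp bounds of Dorfman & Levy (2022) and Beznosikov et al. (2023) also use a mixing time, for a chain that does not depend on the parameter.

Our starting point is the MCMC-ProxAdam paper (Anonymous, 2026), which follows Li et al. (2023) in using a spectral gap and allowing unbounded gradients. Its hypothesis (H1) is our (A1). It also assumes that every batch starts within bounded $\chi^2$ divergence of the current target, and its rate is polynomial in a sub-exponential norm of the gradient.

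Cutting-plane methods offer logarithmic dependence on conditioning. Singh & Vishnoi (2014) and Straszak & Vishnoi (2019) use them to compute maximum-entropy distributions from counting oracles. Building on Sidford & Zhang (2023), Marsden et al. (2025) use independent noisy gradients, and observe that only the error in the direction of the optimum matters. Their cost remains polynomial in the noise.

A spectral gap does not supply the samples that such methods need. Their queries can be far apart, and the usual burn-in bound after one jump can be of order $BD/\gamma$. Moreover, each query depends on the state of the chain, so that state need not be warm given the query. We overcome both difficulties. Table 1 compares the guarantees.

**Table 1.** Cost of reaching objective error $\varepsilon$ or stationarity $\xi$. Initial burn-in is omitted, and stationarity measures differ between rows.

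| Reference | Setting | Sampling assumption | Cost | Dependence on noise |
|---|---|---|---|---|
| Domke (2015) | log-linear | mixing time $\tau$ | $\tilde{\mathcal O}(\tau\varepsilon^{-3})$ | polynomial |
| Atchadé et al. (2017) | convex | drift and ergodicity | $\tilde{\mathcal O}(\varepsilon^{-2})$ | not explicit |
| Marsden et al. (2025) | convex | independent gradients | $\tilde{\mathcal O}(\varepsilon^{-2}+l)$ | polynomial |
| Anonymous (2026) | smooth plus convex | gap, uniform warm starts | $\mathcal O(\xi^{-4})$ | polynomial |
| Theorem 2 | convex $\psi$ | gap, one start | $\tilde{\mathcal O}((\sqrt{l\Delta}+l^2+l/\varepsilon)/\gamma)$ | polylogarithmic |
| Corollary 2 | $\rho$-weakly convex $\psi$ | gap, one start | $\tilde{\mathcal O}(\rho\Delta\xi^{-2}(l^2+l\rho\xi^{-2})/\gamma)$ | polylogarithmic |

The paper makes three contributions.

- **A test that certifies burn-in.** Under (A1), a chain started in equilibrium at one parameter can test whether it has reached equilibrium at another. The test takes $\mathcal O(\gamma^{-1}\log(1/\eta))$ transitions and wrongly accepts with probability $\mathcal O(\eta)$, however far apart the two targets are (Lemma 2).
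- **Optimization from one start.** Under (A1)–(A3), Theorem 2 gives the bound stated in the abstract. To our knowledge, it is the first bound under a spectral gap that is polylogarithmic in the conditioning. Corollary 2 replaces (A2) by weak convexity.
- **Lower bounds and an exponential separation.** In a black-box model, Theorem 3 gives the lower bounds $l/(\gamma\varepsilon)$ and $\sqrt\Delta/\gamma$. It also shows that no update rule driving a single persistent chain can be polylogarithmic in $BD$ over the class (A1)–(A3).

## 2 MCMC-ROLLBACK ALGORITHM

Fix $\varepsilon,\delta\in(0,1]$ and let $\Lambda=\log(3lBD/(\varepsilon\delta))$. For a large universal constant $C_0$, set

$$b=\lceil C_0\Lambda\rceil,\quad \eta=e^{-b},\quad \varepsilon_0=\varepsilon/9,\quad \bar B=Be^{2b},\quad J=\lceil\log_2(\bar BD/\varepsilon_0)\rceil,$$

$$T=2lJ,\quad m=\lceil3b/\gamma\rceil,\quad m_1=\lceil(l(J+2)+b)/\gamma\rceil,\quad n=\lceil(b+1)/\varepsilon_0\rceil.$$

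In particular $b\ge3$, $n\le e^b$ and $J=\mathcal O(b)$. Fix an $(\varepsilon_0/D)$-net of the ball of radius $\bar B$, contained in that ball and having at most $2^{l(J+2)}$ points. Write $\hat g$ for a net point nearest to $g$.

The algorithm keeps a saved pair $(y,Z)$ of a parameter and a state. To *advance* $Z$ is to apply transitions of $P_y$ to it. There are four subroutines.

**Trial$(y',c)$** tries to move to $y'$ on the way to a target $c$.

1. Apply $m$ transitions of $P_{y'}$ to a copy of $Z$, obtaining $Z'$. Put $u=\psi(y',\cdot)-\psi(y,\cdot)$ and $g=G(y',Z')$.
2. If $u(Z')-u(Z)>3b$, advance $Z$ by $m$ steps and return FAIL.
3. If $\|g\|>\bar B$, abort.
4. If $\langle g,c-y'\rangle\ge b+2$, advance $Z$ by $m_1$ steps and return BLOCK with the vector $\hat g$.
5. Set $(y,Z)\leftarrow(y',Z')$, advance $Z$ by $m$ steps and return MOVE.

**Cross$(y',c,d)$** calls Trial$(y',c)$ at *depth* $d$. After a FAIL it aborts if $d=J$. Otherwise it calls Cross$((y+y')/2,c,d+1)$ and then Cross$(y',c,d+1)$.

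**Walk$(c)$** performs $J$ *half-steps*, each a call Cross$((y+c)/2,c,0)$. A BLOCK ends the whole walk immediately. An unblocked walk ends with $\|y-c\|\le2^{-J}D\le\varepsilon_0/\bar B$.

**Batch** sets $X_1=Z$ and draws $X_{j+1}\sim P_y^m(X_j,\cdot)$ for $j<n$. It aborts if some $\|G(y,X_j)\|>\bar B$. Otherwise it advances $Z$ by $m_1$ steps and returns $\hat g$, where $g=n^{-1}\sum_jG(y,X_j)$.

**Algorithm 1: MCMC-Rollback**

1. Set $y=\theta_0$, $\Theta_1=\Theta$ and $\mathcal P=\emptyset$. Draw $Z\sim\nu$ and advance it by $\lceil(b+\log(1+\chi))/\gamma\rceil$ steps.
2. For $t=1,\dots,T$:
   - Run Walk$(c_t)$, where $c_t$ is the centroid of $\Theta_t$.
   - If the walk is blocked, let $g_t$ be the returned vector. Otherwise set $y_t=y$, add $t$ to $\mathcal P$, and obtain $g_t$ from Batch.
   - Put $a_t(\theta)=\langle g_t,\theta-c_t\rangle$ and $\Theta_{t+1}=\Theta_t\cap\{a_t\le0\}$.
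3. Choose a probability vector $w$ maximizing $\min_{\theta\in\Theta}\sum_tw_ta_t(\theta)$. Put $\bar\theta=\sum_{t\in\mathcal P}w_ty_t/\sum_{t\in\mathcal P}w_t$, aborting if the denominator vanishes.
4. Run Walk$(\bar\theta)$ and output $y$.

FAIL and BLOCK discard $Z'$ and roll back to the saved state. Step 3 is an accuracy certificate in the sense of Nemirovski et al. (2010). We count transitions only, and make no claim about the arithmetic cost of computing centroids.

## 3 ANALYSIS OF THE MCMC ERROR

Section 3.1 shows how to certify a change of parameter and how to erase the dependence created by observing the chain. Section 3.2 combines these tools into a guarantee for every trial and batch. Definitions are in Appendix A and proofs are in Appendix B.

### 3.1 Certifying and restoring equilibrium

**Lemma 1.** *Under (A2)–(A3), $\Phi$ is convex and $B$-Lipschitz. For fixed $\theta,\theta'\in\Theta$, outside a set of $\mu_\theta$-measure at most $\eta$,*

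$$\langle G(\theta,z),\theta'-\theta\rangle\le\psi(\theta',z)-\psi(\theta,z)\le\Phi(\theta')-\Phi(\theta)+b.\tag{2}$$

This is the familiar importance-sampling inequality. The next lemma is our main tool.

**Lemma 2.** *Let $\mu,\mu'$ be probability measures with $\mathrm d\mu'/\mathrm d\mu\propto e^u$ and $u$ finite. Let $P$ preserve $\mu'$ with gap at least $\gamma$. Draw $X\sim\mu$ and $X'\sim P^m(X,\cdot)$, and let $\mathsf{Pass}=\{u(X')-u(X)\le3b\}$.*

*(a) For every measurable $A$, $\mathbb P(\mathsf{Pass},\,X'\in A)\le\mu'(A)+3\eta$.*

*(b) If $\mu(u<a)\le\eta$ and $\mu'(u>a+3b)\le\eta$ for some $a$, then $\mathbb P(\mathsf{Pass})\ge1-3\eta$.*

Part (a) needs no overlap between $\mu$ and $\mu'$. A chain that starts far from equilibrium may need very long to get there, but the gap forces it to make visible progress at once. Forward and reverse log-weights are also compared in bidirectional Monte Carlo (Grosse et al., 2015), which requires an exact sample at both ends.

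**Lemma 3.** *Let $P$ preserve $\mu$ with gap at least $\gamma$. Let $V$ be a random message, $S$ a set of at most $M$ of its values, and $X$ a state with $\mathbb P(V\in S,X\in A)\le\mu(A)+\zeta$ for all $A$. Let $X^+$ follow from $X$ by $k$ fresh transitions. Then*

$$\sum_{v\in S}\big\|\mathbb P(V=v,X^+\in\cdot)-\mathbb P(V=v)\mu\big\|\le2\zeta+\sqrt M\,e^{-\gamma k}.$$

This is the expander argument used to recycle random bits (Impagliazzo et al., 1994; see also Hoza & Klivans, 2018).

### 3.2 Error bounds for trials and batches

**Lemma 4.** *Let $P$ preserve $\mu$ with gap at least $\gamma$, and let $\int e^v\mathrm d\mu\le1$. If $X_1\sim\mu$ and $X_{j+1}\sim P^m(X_j,\cdot)$, then $\mathbb P(\sum_{j=1}^nv(X_j)>b+1)\le2\eta$.*

Call each trial or batch a *round*, and fix a minimizer $\theta^\star$ of $\Phi$. Consider a trial from $y$ to $y'$ with target $c$, in a half-step that began at $p$. Call it *flat* if $y\ne p$ and

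$$\big[\Phi(2y'-y)-\Phi(y')\big]-\big[\Phi(y)-\Phi(2y-y')\big]\le b.$$

Both extra points lie in $[p,c]$, because $[y,y']$ is a dyadic piece of $[p,(p+c)/2]$. A round is *regular* if it does not abort and the following conditions hold.

- **(R1)** A trial that is flat, or has depth $J$, does not return FAIL.
- **(R2)** MOVE implies $\Phi(y')\le\min_{[p,y']}\Phi+3b$.
- **(R3)** BLOCK implies $\langle\hat g,\theta^\star-c\rangle\le-1$ and $\Phi(c)\ge\Phi^{\rm opt}+2$.
- **(R4)** A batch at $y$ returns $\hat g$ with $\langle\hat g,\theta^\star-y\rangle\le\Phi^{\rm opt}-\Phi(y)+2\varepsilon_0$.

**Theorem 1.** *Under (A1)–(A3), the probability of an irregular round among the first $k$ is at most $20(k+1)\eta$.*

## 4 CONVERGENCE ANALYSIS

The proofs for this section are in Appendix C. We first charge the trials to the decrease of the objective.

**Lemma 5.** *Suppose that all trials of a half-step, finished or not, have been regular, and that the saved parameter has moved from $p$ to $p'$. Then $\omega:=\Phi(p)-\Phi(p')+6b\ge0$, and the number of trials is at most $11J+8J\sqrt{\omega/b}$.*

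The square root comes from convexity of the log-partition function, as in the cooling schedules of Štefankovič et al. (2009). Rollback keeps the saved parameter from climbing far, so the total of the quantities $\omega$ stays small.

**Theorem 2.** *Assume (A1)–(A3). With probability at least $1-\delta$, Algorithm 1 outputs $y$ with $\Phi(y)\le\Phi^{\rm opt}+\varepsilon$ after*

$$\mathcal O\left(\frac{\log(1+\chi)}\gamma+\frac{\Lambda^4}\gamma\Big(\sqrt{l\Delta}+l^2+\frac l\varepsilon\Big)\right)\tag{3}$$

*transitions. The implied constant is universal, and $\Delta$ need not be known.*

The term $l^2$ pays for erasing what the cuts reveal about the saved state. Fresh draws from $\nu$ give an alternative.

**Corollary 1.** *Assume (A1)–(A3). Start every walk by resetting $(y,Z)$ as in Step 1, and omit the advances of length $m_1$. Then the conclusion of Theorem 2 holds with $T+1$ draws from $\nu$ and*

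$$\mathcal O\big(\gamma^{-1}l\,[\Lambda\log(1+\chi)+\Lambda^4(\sqrt\Delta+1/\varepsilon)]\big)$$

*transitions.*

For nonconvex models, suppose that $\psi(\cdot,z)+\frac\rho2\|\cdot\|^2$ is convex with subgradient $G(\theta,z)+\rho\theta$. This covers EBMs with convex $h$ and $(\rho/2)$-Lipschitz $\nabla_\theta E_\theta(z)$. It differs from smoothness of the likelihood, which also restricts the Fisher information. Following Davis & Drusvyatskiy (2019), we measure stationarity by the Moreau envelope gradient

$$\mathcal G(x)=2\rho\Big(x-\operatorname*{argmin}_{\theta\in\Theta}\{\Phi(\theta)+\rho\|\theta-x\|^2\}\Big).$$

**Corollary 2.** *Assume (A1), (A3) and this weak convexity. Let a bound $\bar\Delta\ge\Delta$ be known, and let $0<\xi^2\le\rho\min\{1,\bar\Delta\}$. From one draw from $\nu$, a point $x$ with $\|\mathcal G(x)\|\le\xi$ can be found with probability at least $1-\delta$ in*

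$$\tilde{\mathcal O}\left(\frac{\log(1+\chi)}\gamma+\frac{\rho\bar\Delta}{\gamma\xi^2}\Big(l^2+\frac{l\rho}{\xi^2}\Big)\right)$$

*transitions. The hidden factor is polylogarithmic in $l,B,D,\rho,\bar\Delta,1/\xi$ and $1/\delta$.*

## 5 LOWER BOUNDS

We use the following black-box model. The algorithm knows $\psi$, $\Theta$ and $\theta_0$, but not $\lambda$ or the kernels. It has two kinds of call.

- A *draw* returns a state from $\mu_{\theta_0}$ and costs $1/\gamma$.
- A *transition* applies a chosen $P_\theta$ to any state returned earlier and costs $1$.

An algorithm is *persistent* if it makes one draw and applies each transition to the latest state. This is the access pattern of Atchadé et al. (2017) and of single-chain persistent contrastive divergence, with an arbitrary update rule.

**Theorem 3.** *There are universal constants $c_0,q_0>0$ with the following property. Let $\gamma\le1/400$ and let $q\ge q_0$ be an integer. Consider algorithms that find an $\varepsilon$-minimizer with probability at least $19/20$ on all instances satisfying (A1)–(A3) and the restrictions below. The bounds hold even for affine $\psi(\cdot,z)$ and reversible kernels.*

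*(a) If $\varepsilon\le1/21$, $\Delta\le1$ and $BD\le6\sqrt l$, the worst-case cost is at least $c_0l/(\gamma\varepsilon)$.*

*(b) If $l=2$, $\varepsilon=1/10$, $\Delta\le q^2$ and $BD\le13q^3$, it is at least $c_0q/\gamma$.*

*(c) If $l=2$, $\varepsilon=1/10$, $\Delta\le3$ and $BD\le13q^3$, it is at least $c_0q/\gamma$ for every persistent algorithm.*

The proof is in Appendix D. Part (a) is the classical Gaussian location bound, slowed down by laziness. Part (b) extends to $l>2$ by adding unused coordinates.

On classes containing these instances, (3) is therefore optimal up to powers of $\Lambda$ for fixed $l\ge2$. It is optimal up to the same factors for all $l$ when $\varepsilon\le\min\{1/l,\sqrt{l/\Delta}\}$. On the class in part (c), Algorithm 1 costs $\mathcal O(\gamma^{-1}\log^4q)$, so one saved state gives an exponential improvement.

## 6 CONCLUSION

For convex log-weights with a uniform spectral gap, one initial state suffices to maximize the likelihood at a cost polylogarithmic in the conditioning. A single persistent chain cannot achieve this in the worst case. This gives one rigorous reason to store past states, as the replay buffer of Du & Mordatch (2019) does.

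We have not shown that the term $l^2$, the factor $\sqrt l$ in $\sqrt{l\Delta}$, or the rate in Corollary 2 is necessary. The gap must hold throughout $\Theta$. The kernels in our lower bounds are built for the purpose, and particular samplers may do better.

# APPENDIX

## A DEFINITIONS

Let $P$ preserve $\mu$, and let $\Pi f=\int f\,\mathrm d\mu$. The *absolute spectral gap* is $1-\|P-\Pi\|_{L^2(\mu)}$. Reversibility is not required.

For a signed measure, $\|\cdot\|$ is the total mass of its variation. Suppose the gap is at least $\gamma$, and let $\pi=f\mu$ be a nonnegative measure of mass $|\pi|$. Since $P^k-\Pi=(P-\Pi)^k$ for $k\ge1$, Cauchy–Schwarz gives

$$\pi P^k(A)\le|\pi|\,\mu(A)+e^{-\gamma k}\|f\|_{L^2(\mu)}\,\mu(A)^{1/2},\tag{4}$$

$$\big\|\pi P^k-|\pi|\mu\big\|\le e^{-\gamma k}\big\|f-|\pi|\big\|_{L^2(\mu)}\le e^{-\gamma k}\|f\|_{L^2(\mu)}.\tag{5}$$

We also use the theorem of Grünbaum (1960): a halfspace whose boundary passes through the centroid of a convex body contains between $1/e$ and $1-1/e$ of its volume.

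## B PROOF OF RESULTS IN SECTION 3

### B.1 Proof of Lemma 1

By definition,

$$\int e^{\psi(\theta',z)-\psi(\theta,z)}\mu_\theta(\mathrm dz)=e^{\Phi(\theta')-\Phi(\theta)}.\tag{6}$$

Markov's inequality and (A2) give (2). Jensen's inequality and (A2) give

$$\Phi(\theta')\ge\Phi(\theta)+\Big\langle\int G(\theta,z)\mu_\theta(\mathrm dz),\,\theta'-\theta\Big\rangle.$$

Thus $\Phi$ has a subgradient of norm at most $B$ at every point. ∎

### B.2 Proof of Lemma 2

Adding a constant to $u$ changes nothing, so assume $\mathrm d\mu'/\mathrm d\mu=e^u$. Note that $e^{-\gamma m}\le e^{-3b}$.

Let $W=\{u\ge-4b\}$. The restriction of $\mu$ to $W$ has density $e^{-u}\mathbf 1_W$ with respect to $\mu'$. Its squared $L^2(\mu')$ norm is $\int_We^{-u}\mathrm d\mu\le e^{4b}$. By (4),

$$\mathbb P(X\in W,\,X'\in A)\le\mu'(A)+\eta.\tag{7}$$

For integers $j\ge4b$, define

$$A_j=\{-j-1\le u<-j\},\qquad B_j=\{u<3b-j\},\qquad \beta_j=e^{j-3b}\mu'(B_j)=\int_{B_j}e^{u+j-3b}\mathrm d\mu.$$

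At a fixed state, the nonzero integrands are below $1$ and form a geometric progression in $j$ with ratio $e$. Hence $\sum_j\beta_j\le2$. Also $\mu'(B_j)\le e^{3b-j}\le\eta$.

If $X\in A_j$ and the test passes, then $X'\in B_j$. The restriction of $\mu$ to $A_j$ has a density whose squared $L^2(\mu')$ norm is at most $e^{j+1}\mu(A_j)$. So (4) gives

$$\mathbb P(X\in A_j,\,X'\in B_j)\le\eta\,\mu(A_j)+e^{(1-3b)/2}\sqrt{\mu(A_j)\beta_j}.$$

Summing over $j$ and applying Cauchy–Schwarz,

$$\mathbb P(X\notin W,\,\mathsf{Pass})\le\eta+\sqrt{2e}\,e^{-3b/2}\le2\eta.$$

Together with (7), this proves (a).

For (b), we have $1-\eta\le\mu'(u\le a+3b)\le e^{a+3b}$, so $a\ge-4b$. Failure therefore requires either $u(X)<a$, or both $X\in W$ and $u(X')>a+3b$. By (7), these events have probabilities at most $\eta$ and $2\eta$. ∎

### B.3 Proof of Lemma 3

Let $\pi_v=\mathbb P(V=v,X\in\cdot)$ and $\pi=\sum_{v\in S}\pi_v$. The hypothesis says that $\pi\wedge\mu$ has mass at least $|\pi|-\zeta$. Put

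$$\pi_v'=\frac{\mathrm d(\pi\wedge\mu)}{\mathrm d\pi}\,\pi_v.$$

Then $\pi_v'\le\mu$ and $\sum_v\|\pi_v-\pi_v'\|\le\zeta$. The density of $\pi_v'$ is at most $1$, so its $L^2(\mu)$ norm is at most $|\pi_v'|^{1/2}$. By (5),

$$\sum_v\big\|\pi_v'P^k-|\pi_v'|\mu\big\|\le e^{-\gamma k}\sum_v|\pi_v'|^{1/2}\le e^{-\gamma k}\sqrt M.$$

Replacing each $\pi_v'$ by $\pi_v$ adds at most $2\zeta$ in total. ∎

### B.4 Proof of Lemma 4

We use the transfer-operator method, as in Lezaud (1998). Let $f=e^{\min\{v,2b\}}$, and let $F$ be multiplication by $\sqrt f$ on $L^2(\mu)$. Then

$$\|FP^mF\|\le\|F\Pi F\|+\|F\|^2e^{-3b}\le1+\eta.$$

Since $n\le e^b$,

$$\mathbb E\prod_{j=1}^nf(X_j)=\big\langle\sqrt f,(FP^mF)^{n-1}\sqrt f\big\rangle\le(1+\eta)^{n-1}\le e.$$

So the sum of the truncated values exceeds $b+1$ with probability at most $\eta$. Some $v(X_j)$ exceeds $2b$ with probability at most $ne^{-2b}\le\eta$. ∎

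### B.5 Proof of Theorem 1

The *transcript* is the list of messages returned by the rounds so far. It determines the saved parameter, the next operation and all its arguments. It also determines whether each past round was regular. In the *ideal process*, the saved state is replaced before each round by an independent draw from $\mu_y$.

**Comparison with the ideal process.** Consider one round started from $Z\sim\mu_y$. We apply Lemma 3 to each class of messages.

- For FAIL, take $X=Z$, $\zeta=0$ and $M=1$. The error is at most $\eta$.
- For BLOCK or a batch output, take $X=Z$, $\zeta=0$ and $M\le2^{l(J+2)}$. The choice of $m_1$ makes the error at most $\eta$.
- For MOVE, take $X=Z'$ and $M=1$. Lemma 2(a) allows $\zeta=3\eta$, so the error is at most $7\eta$.

Thus resampling the new saved state changes its joint law with the transcript by at most $9\eta$. After an abort the state is irrelevant. By (5), the initial burn-in leaves an error of at most $\eta$.

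Markov kernels contract $\|\cdot\|$, so we can make these replacements one round at a time. The laws of the first $k$ messages in the real and ideal processes differ by at most $(9k+1)\eta$. It remains to show that each ideal round is irregular with conditional probability at most $10\eta$.

**Condition (R1).** For a flat trial, put

$$d^-=\Phi(y)-\Phi(2y-y'),\qquad d^+=\Phi(2y'-y)-\Phi(y').$$

Convexity gives

$$\psi(y,z)-\psi(2y-y',z)\le u(z)\le\psi(2y'-y,z)-\psi(y',z).$$

By (2), $\mu_y(u<d^--b)\le\eta$ and $\mu_{y'}(u>d^++b)\le\eta$. Since $d^+\le d^-+b$, Lemma 2(b) applies with $a=d^--b$.

At depth $J$ we have $\|y'-y\|\le\eta/B$. Also

$$\langle G(y,z),y'-y\rangle\le u(z)\le\langle G(y',z),y'-y\rangle.$$

By (A3), $\mu_y(u<-1)\le\eta$ and $\mu_{y'}(u>1)\le\eta$, so Lemma 2(b) applies with $a=-1$. In either case (R1) fails with probability at most $3\eta$.

**Conditions (R2) and (R3).** Let $p^\star$ minimize $\Phi$ on $[p,y']$. Let $A$ be the set of states $z$ where $\|G(y',z)\|>\bar B$, or where (2) fails for $\theta=y'$ and some $\theta'\in\{p^\star,\theta^\star,c\}$. Then $\mu_{y'}(A)\le4\eta$. By Lemma 2(a), the test passes with $Z'\in A$ with probability at most $7\eta$.

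Suppose the test passes and $Z'\notin A$. Then Step 3 of the trial does not abort.

Since $y'\in[p,(p+c)/2]$, we have $y'-p^\star=\tau(c-y')$ for some $\tau\in[0,1]$. On MOVE, (2) gives

$$\Phi(y')\le\Phi(p^\star)+b+\tau\langle g,c-y'\rangle\le\Phi(p^\star)+3b.$$

On BLOCK, (2) gives $\Phi(c)\ge\Phi(y')+2$ and

$$\langle\hat g,\theta^\star-c\rangle\le\langle g,\theta^\star-y'\rangle-\langle g,c-y'\rangle+\varepsilon_0\le b-(b+2)+\varepsilon_0\le-1.$$

**Condition (R4).** A batch aborts with probability at most $ne^{-2b}\le\eta$. Let

$$v(z)=\langle G(y,z),\theta^\star-y\rangle+\Phi(y)-\Phi^{\rm opt}.$$

By (6) and (A2), $\int e^v\mathrm d\mu_y\le1$. By Lemma 4, the batch average of $v$ is at most $(b+1)/n\le\varepsilon_0$, except with probability $2\eta$. Rounding adds at most $\varepsilon_0$. ∎

## C PROOF OF RESULTS IN SECTION 4

### C.1 Proof of Lemma 5

If $p=c$, one trial ends the half-step and the claim is immediate. Otherwise put $\varphi(s)=\Phi(p+s(c-p)/2)$, and let $s'\in[0,1]$ correspond to $p'$.

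By (R2), $\varphi(s')\le\min_{[0,s']}\varphi+3b$. Since $\varphi$ is convex, its total variation on $[0,s']$ is

$$\varphi(0)+\varphi(s')-2\min_{[0,s']}\varphi\le\omega.$$

In particular $\omega\ge0$.

Fix a depth $d<J$. Put $s_k=k2^{-d}$ and $e_k=\varphi(s_{k+1})-\varphi(s_k)$, which is nondecreasing in $k$. Each interval $[s_k,s_{k+1}]$ is tried at most once, and only if $s_k\le s'$. At most three of these indices have $k=0$ or $s_{k+2}>s'$. For any other index, (R1) shows that FAIL implies $e_{k+1}-e_{k-1}>b$.

Take $r$ such failed indices of the same parity. Their values $e_{k-1}$ are pairwise at least $b$ apart. Pairing the largest with the smallest, and so on, shows that their absolute values sum to at least $b(r^2-1)/4$. They are also increments over nonoverlapping subintervals of $[0,s']$, so that sum is at most $\omega$. Hence $r\le1+2\sqrt{\omega/b}$.

There are thus at most $5+4\sqrt{\omega/b}$ failures at each depth $d<J$, and none at depth $J$. Each failure creates at most two further trials. The total is at most $1+2J(5+4\sqrt{\omega/b})$. ∎

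### C.2 Proof of Theorem 2

**Number of rounds.** There are at most $H=(T+1)J=\mathcal O(lb^2)$ half-steps. Consider any initial part of the run in which all rounds are regular. Each half-step starts where the previous one ended, so the quantities $\omega$ sum to at most $\Delta+6bH$. By Lemma 5 and Cauchy–Schwarz, the number of trials is at most

$$31JH+8J\sqrt{H\Delta/b}=\mathcal O\big(lb^3+b^{3/2}\sqrt{l\Delta}\big).\tag{8}$$

There are at most $T$ batches, and $\Delta\le BD$. So every regular initial part has fewer than $k$ rounds, for a deterministic $k=\mathcal O(lb^3BD)$.

For large $C_0$ we have $20(k+1)\eta\le\delta$. By Theorem 1, with probability at least $1-\delta$ the run ends and all its rounds are regular. We work on this event.

**Cost.** Apart from the long advances, each trial uses at most $2m=\mathcal O(b/\gamma)$ transitions. The long advances use $\mathcal O(Tm_1)=\mathcal O(l^2b^2/\gamma)$. The batches use at most $Tnm=\mathcal O(lb^3/(\gamma\varepsilon))$. With (8) and the initial burn-in, this gives (3).

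**Accuracy.** We claim that $\min_{\theta\in\Theta}\max_ta_t(\theta)\ge-\varepsilon_0$. Suppose instead that $a_t(\theta')<-\varepsilon_0$ for some $\theta'\in\Theta$ and all $t$. Then every $g_t$ is nonzero, and Grünbaum's theorem gives

$$\operatorname{vol}\Theta_{T+1}\le(1-1/e)^{2lJ}\operatorname{vol}\Theta<2^{-lJ}\operatorname{vol}\Theta.$$

But $\|g_t\|\le\bar B$ and $2^{-J}\bar BD\le\varepsilon_0$. So $\Theta_{T+1}$ contains $\theta'+2^{-J}(\Theta-\theta')$, a contradiction.

By the minimax theorem, the weights in Step 3 satisfy $\sum_tw_ta_t(\theta^\star)\ge-\varepsilon_0$. For $t\notin\mathcal P$, (R3) gives $a_t(\theta^\star)\le-1$. For $t\in\mathcal P$, (R4) and $\|y_t-c_t\|\le\varepsilon_0/\bar B$ give

$$a_t(\theta^\star)\le\Phi^{\rm opt}-\Phi(y_t)+3\varepsilon_0.$$

Therefore

$$\sum_{t\in\mathcal P}w_t\big(\Phi(y_t)-\Phi^{\rm opt}\big)+\sum_{t\notin\mathcal P}w_t\le4\varepsilon_0<\frac12.$$

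So $\mathcal P$ carries more than half the weight, and convexity gives $\Phi(\bar\theta)\le\Phi^{\rm opt}+8\varepsilon_0$. By (R3), the final walk cannot be blocked. It ends within $\varepsilon_0/\bar B$ of $\bar\theta$, so $\Phi(y)\le\Phi^{\rm opt}+9\varepsilon_0$. ∎

### C.3 Proof of Corollary 1

After a reset, the saved state is independent of the past and its law is within $\eta$ of $\mu_{\theta_0}$. This replaces the long advance in the proof of Theorem 1.

The quantities $\omega$ now sum to at most $\Delta+6bJ$ within each walk. There are thus $\mathcal O(lb^3+lb^2\sqrt\Delta)$ trials in total, which is again $\mathcal O(lb^3BD)$. The rest of the proof of Theorem 2 is unchanged, except that we pay for $T+1$ burn-ins and no long advances. ∎

### C.4 Proof of Corollary 2

We use the inexact proximal point scheme, as in Davis & Grimmer (2019). Put $\varepsilon=\xi^2/(32\rho)$, $K=\lceil\bar\Delta/\varepsilon\rceil$ and $x_0=\theta_0$. For $k<K$, obtain $x_{k+1}$ by running Algorithm 1 from $x_k$ on

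$$\psi_k(\theta,z)=\psi(\theta,z)+\rho\|\theta-x_k\|^2.$$

Use confidence parameter $\delta/K$, and replace $B$ by $B+2\rho D$. For $k\ge1$, keep the saved state from the previous call instead of drawing and burning in a new one.

The added term changes neither $\mu_\theta$ nor $P_\theta$, and each $\psi_k$ satisfies (A2)–(A3). The transcript determines which $\psi_k$ is in use. So the proof of Theorem 1 applies to the concatenated rounds, and all calls succeed with probability at least $1-\delta$.

The objective $\Phi_k=\Phi+\rho\|\cdot-x_k\|^2$ is $\rho$-strongly convex. Let $x_k^\star$ be its minimizer, and put $\Delta_k=\Phi(x_k)-\Phi_k(x_k^\star)\ge0$. Success gives $\|x_{k+1}-x_k^\star\|^2\le2\varepsilon/\rho$ and

$$\Delta_k+\rho\|x_{k+1}-x_k\|^2\le\Phi(x_k)-\Phi(x_{k+1})+\varepsilon.$$

The right sides sum to at most $\bar\Delta+K\varepsilon\le2K\varepsilon$.

Output the $x_k$ for which $\|x_{k+1}-x_k\|$ is smallest. Then $\|x_{k+1}-x_k\|^2\le2\varepsilon/\rho$, so

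$$\|\mathcal G(x_k)\|\le4\rho\sqrt{2\varepsilon/\rho}=\xi.$$

Finally, $\sum_k\sqrt{l\Delta_k}\le K\sqrt{2l\varepsilon}$. Summing (3), with a single initial burn-in, gives the stated cost. ∎

## D PROOF OF RESULTS IN SECTION 5

All kernels below have the form $P_\theta=(1-p)I+pQ_\theta$ with $\gamma\le p\le200\gamma$. Call a draw, or a transition that uses $Q_\theta$, an *effective call*.

An algorithm of cost $N$ makes at most $pN$ effective calls in expectation. By Markov's inequality, it can be simulated with at most $N_0=100pN$ effective calls and success probability at least $0.94$. The simulation preserves persistence. It therefore suffices to bound $N_0$ from below.

### D.1 Proof of Theorem 3(a)

Let $\Theta$ be the unit ball, $\theta_0=0$, $\psi(\theta,z)=\langle\theta,z\rangle$ and $\lambda=\mathcal N(a,I_l)$. Choose $a$ uniformly from $\{\pm\alpha\}^l$, where $l\alpha^2=21\varepsilon$. Then

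$$\mu_\theta=\mathcal N(a+\theta,I_l),\qquad \Phi(\theta)-\Phi^{\rm opt}=\tfrac12\|\theta+a\|^2.$$

We have $\Delta\le1/2$, and we may take $B=\sqrt l+2$ and $D=2$. Let $Q_\theta$ sample from $\mu_\theta$, and let $p=\gamma$.

Each effective call is equivalent to one observation from $\mathcal N(a,I_l)$. If $N_0\le1/(4\alpha^2)$, any estimate of the sign of a coordinate of $a$ is wrong with probability at least $\mathbb P(\mathcal N(0,1)>1/2)>0.3$. So with probability at least $2/9$, at least $l/10$ coordinates of the output satisfy $\theta_ia_i\ge0$. The error is then at least $l\alpha^2/20>\varepsilon$. Hence $N_0>l/(84\varepsilon)$. ∎

### D.2 A ladder with a hidden exit

Let $\Theta=[0,1]^2$, $\mathcal X=\mathbb R^2$ and $\psi(\theta,z)=\langle\theta,z\rangle-\theta_1-\theta_2$. An instance is specified by a coordinate $i\in\{1,2\}$, a bit $\sigma\in\{0,1\}$, and a location

$$\vartheta\in\{1/4+r/(4q):r=0,\dots,q-1\}.$$

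Put $j=3-i$, and let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. The measure $\lambda$ has the following atoms.

- For $k=0,\dots,q$, *rung* $k$ is the point $8q^2k\,\mathbf e_i$, with mass $e^{-8q^2\vartheta k-k^2/2}$.
- The *exit* $\dagger$ is the point $q\,\mathbf e_j$, with mass $\sigma e^{-3q/4}$.

Write $x=8q^2(\theta_i-\vartheta)$. Then $\mu_\theta$ is proportional to

$$W_\theta(k)=e^{kx-k^2/2},\qquad W_\theta(\dagger)=\sigma e^{q(\theta_j-3/4)},$$

and $\Phi(\theta)=\log\sum_zW_\theta(z)-\theta_1-\theta_2$. We may take $B=9q^3$ and $D=\sqrt2$. Also $\Phi\ge-2$, and $\Phi(0)\le1$ for large $q$.

For $\sigma=0$, every $1/10$-minimizer has $\theta_j\ge0.9$. For $\sigma=1$, every point with $\theta_j\ge0.9$ has $\Phi\ge0.15q-2$. So for large $q$, **no output is correct for both values of $\sigma$**.

Let $k_\theta$ be $\lceil x\rceil$ clipped to $[0,q]$, and let $C_\theta=\{\dagger,0,\dots,k_\theta\}$. The kernel $Q_\theta$ makes one of two moves, each with probability $1/2$.

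- The *heat-bath move* resamples a state in $C_\theta$ from $\mu_\theta(\cdot\mid C_\theta)$, and leaves other states fixed.
- The *local move* is a Metropolis step on the rungs, proposing $k\pm1$ with equal probability. It leaves $\dagger$ fixed.

Both moves are reversible. Take $p=200\gamma\le1/2$.

**Lemma D.1.** *$P_\theta$ has absolute spectral gap at least $\gamma$.*

*Proof.* Write $\mu=\mu_\theta$, and let $\mathcal E_H,\mathcal E_M$ be the Dirichlet forms of the two moves at a function $f$. Center $f$ so that its mean on $C_\theta$ is zero. Then $\mathcal E_H=\int_{C_\theta}f^2\mathrm d\mu$.

For $k_\theta\le k<q$ we have $\mu(k+1)/\mu(k)=e^{x-k-1/2}\le e^{-1/2}$. Put

$$v_k=\sqrt{\mu(k)}\,|f(k)|,\qquad r_k=\sqrt{\mu(k+1)}\,|f(k+1)-f(k)|.$$

Then $v_{k+1}\le e^{-1/4}v_k+r_k$ and $\|r\|^2:=\sum_{k=k_\theta}^{q-1}r_k^2\le2\mathcal E_M$.

Let $U^2=\sum_{k>k_\theta}v_k^2$. The recursion gives $U\le e^{-1/4}(v_{k_\theta}+U)+\|r\|$, so $U\le5(v_{k_\theta}+\|r\|)$. Since $v_{k_\theta}^2\le\mathcal E_H$,

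$$\operatorname{Var}_\mu f\le\mathcal E_H+U^2\le51\mathcal E_H+100\mathcal E_M\le200\cdot\tfrac12(\mathcal E_H+\mathcal E_M).$$

Thus $Q_\theta$ has gap at least $1/200$. The nontrivial eigenvalues of $P_\theta$ lie in $[1-2p,\,1-p/200]\subset[0,1-\gamma]$. ∎

**Lemma D.2.** *Fix $i$ and $\vartheta$, and let $q$ be large. Consider at most $q/100$ calls. Suppose each is either a sample from some $\mu_\theta$ with $k_\theta=q$, or a $Q_\theta$-transition from the result of an earlier one of these calls. Then the runs for $\sigma=0$ and $\sigma=1$ can be coupled to agree with probability at least $0.9$.*

*Proof.* First let $\sigma=0$. A local move descends at most one rung.

A heat-bath move changes the state only if the current rung is at most $k_\theta$. For $1\le k\le k_\theta-1$, we have $W_\theta(k-1)/W_\theta(k)\le e^{-1/2}$. So the resampled rung lies below $k_\theta$ by at most $1+(e^{1/2}-1)^{-1}<3$ in expectation. The same bound holds for a sample with $k_\theta=q$.

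Let $Y$ be the lowest rung returned so far, with initial value $q$. Each call lowers $Y$ by at most $3$ in conditional expectation. By Markov's inequality, $Y$ falls below $q/2$ with probability at most $0.06$.

While $Y\ge q/2$, every resampling has $k_\theta\ge q/2$. Under $\sigma=1$ it selects $\dagger$ with probability at most

$$\frac{W_\theta(\dagger)}{W_\theta(k_\theta)}\le\exp\Big(\frac q4+\frac q2-\frac{q^2}8\Big).$$

Conditionally on not selecting $\dagger$, it has the same law as under $\sigma=0$. Local moves do not depend on $\sigma$. A union bound completes the proof. ∎

### D.3 Proof of Theorem 3(b)

Fix $i$ and $\vartheta$, and choose $\theta_0$ with $x=q$ and $\theta_{0,j}=0$. Then $k_{\theta_0}=q$ and

$$\Delta\le q^2/2+\log(q+2)+2\le q^2.$$

If $N_0\le q/100$, Lemma D.2 applies to the entire run. The outputs for the two values of $\sigma$ then agree with probability at least $0.9$. So the failure probability is at least $0.45$ for one of them. ∎

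### D.4 Proof of Theorem 3(c)

Take $\theta_0=0$, so that $\Delta\le3$. Choose $i,\vartheta,\sigma$ independently and uniformly. Suppose $N_0\le q/100$, and fix the algorithm's internal randomness.

Define the *blank run* as the sequence of parameters queried when every returned state is rung $0$. Rung $0$ is the origin, so this sequence does not depend on the instance. If some blank query has a coordinate above $1/2$, take the first such query and let $i_0$ be such a coordinate. Otherwise put $i_0=1$.

Let $E$ be the event that $i=i_0$ and no blank query has $x\in(-q/2,q)$. Consecutive values of $\vartheta$ shift $x$ by $2q$, so each query excludes at most one value of $\vartheta$. Hence

$$\mathbb P(E)\ge\tfrac12(1-N_0/q)\ge0.49.$$

Work on $E$, and let $\tau$ be the index of the first blank query with $x\ge q$, or $\infty$ if there is none. Any query with $\theta_i>1/2$ has $x\ge2q$. Since $i=i_0$, all queries before $\tau$ therefore have $\theta_j\le1/2$, as well as $x\le-q/2$.

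For either value of $\sigma$, the initial draw and each of these transitions returns rung $0$, except with probability at most $2e^{-q/4}$ per call. So both real runs follow the blank run up to $\tau$ with probability at least $1-2N_0e^{-q/4}$. If $\tau=\infty$, they then agree.

If $\tau<\infty$, that call is a heat-bath move with probability $1/2$. Since $k_\theta=q$, it returns a sample from $\mu_\theta$. A persistent algorithm can afterwards use only descendants of this sample, so Lemma D.2 applies to the rest of the run.

For large $q$, the two runs thus agree with probability at least

$$0.49\,(1-2N_0e^{-q/4})\cdot\tfrac12\cdot0.9>0.2.$$

When they agree, the output is wrong for at least one value of $\sigma$. The average failure probability therefore exceeds $0.1$, contradicting success probability $0.94$. Hence $N_0>q/100$. ∎
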